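# Sharp Thresholds for the Update of the Smoothing Parameter in a Predictor-Corrector Smoothing Method for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the predictor-corrector smoothing method of Engelke and Kanzow on linear programs that are only assumed to be solvable. Suppose that there are $n\ge2$ variables, that the centering parameter $\sigma$ is constant, and that the update function has a Lipschitz derivative near zero. Then the iterates converge, for every such problem and every admissible starting point, if and only if $\sigma\ge1/2$. The iterates and the smoothing parameter always converge jointly Q-quadratically if and only if $\sigma>3/4$ and the neighbourhood width exceeds $2\sqrt{n-1}$. One strictly feasible problem in three variables shows that neither threshold for $\sigma$ can be lowered. On this problem, the adaptive rule of the original implementation produces nonconvergent iterates from a set of starting points of positive measure.

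**Key Words.** Linear programs, smoothing method, degeneracy, convergence of iterates, quadratic convergence.

## 1 Introduction

We are concerned with the linear program

$$\min c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, and with its optimality conditions

$$A^T\lambda+s=c,\quad Ax=b,\quad x\ge0,\quad s\ge0,\quad x^Ts=0. \tag{2}$$

Smoothing methods replace the last three conditions by equations that depend on a parameter $\tau>0$, and apply Newton's method while driving $\tau$ to zero. Engelke and Kanzow [5] extended a predictor-corrector method of Burke and Xu [3] so that the reduction of $\tau$ is controlled by a function $\psi$ and by centering parameters $\hat\sigma_k\in(0,1)$. They showed that accumulation points of the iterates $w^k=(x^k,\lambda^k,s^k)$ solve (2). They obtained quadratic convergence under three assumptions: (2) has a unique solution, the iterates converge to it, and the neighbourhood width $\beta$ exceeds $2\sqrt n$.

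This theory treats all centering parameters alike. The experiments in [5], however, are sensitive to them, and the implementation varies them within $[0.4,0.6]$. We ask which updates of $\tau$ make the iterates converge, and converge quadratically, when the solution need not be unique. For constant parameters the answer is as follows. Finite termination counts as convergence at every rate.

**Theorem 1.1** *Fix $n\ge2$ and the parameters of Algorithm 2.1 below, with $\hat\sigma_k=\sigma\in(0,1)$ for all $k$ and with $\psi'$ Lipschitz continuous near zero. Consider all runs, from all admissible starting points, on all solvable problems (1) with $n$ variables.*

*(a) The sequence $\{w^k\}$ converges in every run if and only if $\sigma\ge1/2$.*

*(b) The sequence $\{(w^k,\tau_k)\}$ converges Q-quadratically in every run if and only if $\sigma>3/4$ and $\beta>2\sqrt{n-1}$. For all other values there is an infinite run with $\tau_k\ge(1-\sigma)^k\tau_0$ for all $k$.*

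The condition on $\psi$ holds for all three functions proposed in [5]. Our positive results also cover variable $\hat\sigma_k\ge1/2$. A value bounded away from $3/4$ from above is then needed only when the predictor step has failed. The adaptive rule of [5] lowers $\hat\sigma_k$ after a failure, and we show that its iterates can oscillate forever.

The thresholds for $\sigma$ have a simple origin. A full corrector step multiplies $\tau$ by about $1-\sigma$. It multiplies a small distance $\xi$ to the relative boundary of the solution set by about $2(1-\sigma)$, so the boundary repels if $\sigma<1/2$. The predictor step may overshoot the boundary by a multiple of $\xi^2$, and it is then rejected unless $\xi^2/\tau$ is small. The corrector multiplies this ratio by about $4(1-\sigma)$, which is less than one precisely when $\sigma>3/4$.

Fast convergence without uniqueness is known for interior-point methods [15], whose iterates converge under mild conditions [1]. For other smoothing methods, Tseng [13] obtains superlinear convergence from local error bounds, and Huang, Qi and Sun [10] obtain quadratic convergence when an accumulation point is strictly complementary. Dai, Diao, Liu and Zhang [4] recently gave a smoothing method of polynomial complexity. We leave the algorithm of [5] unchanged and assume nothing about its accumulation points. The solution set may be unbounded, and the limit need not be strictly complementary.

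The closest threshold result that we know is the sharp step fraction $2/3$ for convergence of the dual estimates in affine scaling [8, 14]; see also [2]. Our analysis shows that, along the solution set, the predictor acts like the FOCUSS iteration of Gorodnitsky and Rao [7]. From that work we borrow the logarithmic descent function, the squaring of small components, and the instability of nonsparse fixed points.

Section 2 states the algorithm and derives a formula for its steps. Section 3 contains the convergence results, Section 4 the counterexamples, and Section 5 some closing comments.

We write $\|\cdot\|$ for the Euclidean norm and $y_\pm=\max\{\pm y,0\}$. The letter $C$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on the data, the parameters, and an upper bound for $\tau_0$. In Section 3 they may also depend on the run, but never on the iteration index.

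## 2 Description of Algorithm

Throughout, (1) is solvable. Let $\mathcal F$ be the $n$-dimensional affine space of all $w=(x,\lambda,s)$ that satisfy the two linear equations in (2). Since $s$ determines $\lambda$, we identify $w$ with $(x,s)$. Let $\phi(x,s,\tau)$ have the components $\varphi(x_i,s_i,\tau)$, where

$$\varphi(a,b,\tau):=a+b-\sqrt{(a-b)^2+4\tau^2}.$$

We will often use the inequalities

$$0\le2\min\{a,b\}-\varphi(a,b,\tau)\le\min\{2\tau,\ 2\tau^2/|a-b|\}. \tag{3}$$

The admissible points are those in

$$\mathcal N(\beta):=\{(w,\tau)\mid w\in\mathcal F,\ \tau>0,\ \phi(x,s,\tau)\le0,\ \|\phi(x,s,\tau)\|\le\beta\tau\}.$$

For $\theta\in[0,1]$, the *Newton point* of $(w,\tau)$ is the unique $w^+\in\mathcal F$ with

$$\phi(x,s,\tau)+\phi'(x,s,\tau)\,(x^+-x,\ s^+-s,\ \theta\tau-\tau)=0.$$

As in [5], the function $\psi$ is continuously differentiable on $[0,\infty)$, with $\psi(0)=0$, $\psi'>0$, and $\gamma\tau\psi'(\tau)\le\psi(\tau)\le\tau\psi'(\tau)$ on $[0,\tau_0]$ for some $\gamma>0$. The method of [5], with zero tolerance, reads as follows.

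**Algorithm 2.1**

*(S.0) Choose $\beta>0$, $\rho\in(0,1)$, $0<\hat\sigma_{\min}\le\hat\sigma_{\max}<1$ and $(w^0,\tau_0)\in\mathcal N(\beta)$. Set $k:=0$.*

*(S.1) Stop if $w^k$ solves (2).*

*(S.2) (Predictor) Let $w^+$ be the Newton point of $(w^k,\tau_k)$ for $\theta=0$. Stop if it solves (2). If the test*

$$\|\phi(x^+,s^+,\tau')\|\le\beta\tau' \tag{4}$$

*fails for $\tau'=\tau_k$ or $\tau'=\rho\tau_k$, set $\ell_k:=0$ and $\hat w^k:=w^k$. Otherwise let $\ell_k$ be maximal such that (4) holds for $\tau'=\tau_k,\rho\tau_k,\dots,\rho^{\ell_k}\tau_k$, and set $\hat w^k:=w^+$. Set $\hat\tau_k:=\rho^{\ell_k}\tau_k$.*

*(S.3) (Corrector) Choose $\hat\sigma_k\in[\hat\sigma_{\min},\hat\sigma_{\max}]$ and put*

$$\sigma_k:=\hat\sigma_k\frac{\psi(\hat\tau_k)}{\hat\tau_k\psi'(\hat\tau_k)},\qquad\theta_k:=1-\sigma_k.$$

*Let $w^+$ be the Newton point of $(\hat w^k,\hat\tau_k)$ for $\theta_k$. Set*

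$$w^{k+1}:=\hat w^k+t_k(w^+-\hat w^k),\qquad\tau_{k+1}:=(1-t_k\sigma_k)\hat\tau_k,$$

*with the largest $t_k\in\{1,\rho,\rho^2,\dots\}$ for which $\|\phi(x^{k+1},s^{k+1},\tau_{k+1})\|\le\beta\tau_{k+1}$.*

*(S.4) Increase $k$ by one and return to (S.1).*

By [5, Lemmas 2.2, 2.3 and 3.1], the algorithm is well defined and all pairs $(w^k,\tau_k)$ and $(\hat w^k,\hat\tau_k)$ lie in $\mathcal N(\beta)$. We call iteration $k$ *successful* if $\ell_k\ge1$. The *adaptive rule* of [5] starts with $\hat\sigma_0=0.5$, adds $0.1$ after a successful iteration, subtracts $0.1$ after an unsuccessful one, and truncates to $[0.4,0.6]$.

We now introduce coordinates adapted to the solution set. By [6], (2) has a solution with $x^\circ+s^\circ>0$. Put $(u_i,v_i):=(x_i,s_i)$ if $x_i^\circ>0$, and $(u_i,v_i):=(s_i,x_i)$ otherwise. This leaves $\phi$ unchanged, and the chosen solution becomes $(u^\circ,0)$ with $u^\circ>0$. Define

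$$V:=\{d\mid(u^\circ+d,0)\in\mathcal F\},\qquad\mathcal A:=u^\circ+V,\qquad S:=\{u\in\mathcal A\mid u\ge0\}.$$

Directions in $\mathcal F$ satisfy $\Delta u^T\Delta v=0$. Hence $u^Tv=(u^\circ)^Tv$ on $\mathcal F$, and the solution set of (2) is $S\times\{0\}$. By polarization $v\in V^\perp$ on $\mathcal F$, and by counting dimensions every $v\in V^\perp$ occurs. So there is a linear map $K$ with

$$\mathcal F=\{(u,v)\mid v\in V^\perp,\ u-Kv\in\mathcal A\},\qquad v^TKv=0\ \text{ on }V^\perp. \tag{5}$$

With a pair $(w,\tau)$ we associate

$$z:=u-v,\qquad r_i:=\sqrt{z_i^2+4\tau^2},\qquad p:=\tfrac12(r+z),\qquad q:=\tfrac12(r-z),\qquad P:=\operatorname{diag}(p).$$

Then $p,q>0$, $p_iq_i=\tau^2$ and $\phi/2=u-p=v-q$. Since $\varphi$ is positively homogeneous, the Newton equation is equivalent to

$$u^++Dv^+=2\theta p,\qquad D:=P^2/\tau^2. \tag{6}$$

Let $Q_p$ be the projector with kernel $V$ and range $P^2V^\perp$. It is orthogonal for the inner product given by $P^{-2}$. By a theorem of Stewart [11] and Todd [12], the projectors onto a fixed subspace that are orthogonal for some positive diagonal inner product are uniformly bounded. Since $P^{-2}Q_p$ is symmetric, this gives

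$$|(Q_p)_{jl}|\le C\min\{1,p_j^2/p_l^2\}\le Cp_j/p_l. \tag{7}$$

Finally, put

$$F(p):=Q_pu^\circ\in\mathcal A,\qquad g(p):=P^{-2}F(p)\in V^\perp.$$

Note that $F(p)=Q_py$ for every $y\in\mathcal A$. The point $F(p)$ minimizes $\|P^{-1}y\|$ over $\mathcal A$, so $F$ is the FOCUSS map. The next result expresses all Newton points through $F$. Part (a) adapts the boundedness argument of [3].

**Lemma 2.2** *For $(w,\tau)\in\mathcal N(\beta)$ with $\tau\le\tau_0$, the following hold.*

*(a) The vectors $v$, $q$, $u-p$ and $Q_pp-F(p)$ are $O(\tau)$, and $p_i\ge\tau/C$ for all $i$.*

*(b) $F(p)$ and $g(p)$ are bounded. In particular, $|F_i(p)|\le C\min\{1,p_i^2\}\le Cp_i$.*

*(c) $v^+=O(\tau^2+\theta\tau)$ and $u^+=2\theta p+(1-2\theta)F(p)+O(\tau^2+\theta\tau)$.*

**Proof.** (a) Let $h:=\phi/2$. Since $h\le0$ and $\|h\|\le\beta\tau/2$,

$$(u^\circ)^Tv=u^Tv=n\tau^2+h^T(p+q)+\|h\|^2\le C\tau^2.$$

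Thus $(u^\circ)^Tq\le C\tau$, and so $q=O(\tau)$. The other claims follow from $v=q+h$, $u=p+h$, $p_i=\tau^2/q_i$ and (5).

(b) The positive vector $p$ is within $O(\tau)$ of $\mathcal A$. Hoffman's bound [9] states that $\operatorname{dist}(y,S)\le C\|y_-\|$ for $y\in\mathcal A$. Hence some $y\in S$ is within $O(\tau)$ of $p$, and $y\le Cp$ by (a). Write $y$ as a convex combination of the vertices of $S$ plus a nonnegative vector. A vertex $\bar y$ of largest weight satisfies $\bar y\le Cp$, so $\bar y_i/p_i^2\le C/\bar y_i$ whenever $\bar y_i>0$. As there are finitely many vertices, $F(p)=Q_p\bar y$ and $g(p)=Q_p^TP^{-2}\bar y$ are bounded.

(c) Put $y:=2\theta p-u^\circ$ and $\bar v:=D^{-1}Q_py\in V^\perp$. By (a), $D^{-1}$ is bounded and

$$\bar v=(2\theta-1)\tau^2g(p)+O(\theta\tau).$$

By (5) and (6), the vector $e:=v^+-\bar v\in V^\perp$ satisfies $De+Kv^+\in V$. Therefore $e^TDe=-e^TKv^+=-e^TK\bar v$, which gives $\|e\|\le C\|\bar v\|$. This proves the bound on $v^+$. For the formula for $u^+$, add the identities $Q_pu^+=F(p)+Q_pKv^+$ and $u^+-Q_pu^+=2\theta(p-Q_pp)$. □

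By a *move* we mean a successful predictor step or a corrector step. Its *weight* is $a:=1$ in the first case and $a:=t_k(2\sigma_k-1)$ in the second.

**Lemma 2.3** *(a) There is $t_*>0$ with $t_k\ge t_*$ for all $k$. Hence $\tau_{k+1}\le(1-t_*\gamma\hat\sigma_{\min})\hat\tau_k$.*

*(b) A move of weight $a$ from $(w,\tau)$ changes $p$ into*

$$p'=(1-a)p+aF(p)+O(\tau). \tag{8}$$

**Proof.** Part (b) is immediate from Lemma 2.2 (a) and (c).

For (a), consider a corrector step from $(w,\tau)$, and let $\zeta:=(z_i,2\tau)$ and $\Delta\zeta:=(z_i^+-z_i,-2\sigma_k\tau)$. Lemma 2.2 gives $\|\Delta\zeta\|\le Cr_i$ and $|\det(\zeta,\Delta\zeta)|\le C\tau r_i$. Along the step, the second derivative of $\phi_i$ has modulus

$$\det(\zeta,\Delta\zeta)^2/\|\zeta+t\Delta\zeta\|^3\le C\tau^2/r_i\le C\tau\qquad\text{for }t\le1/C.$$

So the norm of $\phi$ at stepsize $t$ is at most $(1-t)\beta\tau+Ct^2\tau$. This is at most $\beta(1-t\sigma_k)\tau$ once $Ct\le\beta(1-\hat\sigma_{\max})$. □

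## 3 Convergence Properties

In this section we consider an infinite run. By Lemma 2.3, $\tau_k\to0$, and hence $\sigma_k/\hat\sigma_k\to1$. We use the following conditions.

**(A.1)** $\sigma_k\ge\frac12-C\hat\tau_k$ for all $k$.

**(A.2)** There is $\bar\sigma>3/4$ such that $\sigma_k\ge\bar\sigma$ in all sufficiently late unsuccessful iterations.

**(A.3)** $\beta>2\sqrt{n-1}$.

Condition (A.1) holds for every $\psi$ if $\hat\sigma_{\min}>1/2$. It also holds for $\hat\sigma_{\min}=1/2$ if $\psi'$ is Lipschitz near zero. In (A.2), one may equally well write $\hat\sigma_k$ for $\sigma_k$.

We begin with the convergence of the iterates.

**Theorem 3.1** *Under (A.1), the sequence $\{w^k\}$ converges to a solution $w^*=(u^*,0)$ of (2). Let $Z:=\{j\mid u_j^*=0\}$, and let $I$ be its complement. If (A.2) also holds, then $u^*$ is the analytic center of the face $\{u\in S\mid u_Z=0\}$, that is, it maximizes $\sum_{i\in I}\log u_i$ there.*

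**Proof.** Number the moves by $\nu$, with weights $a_\nu\le1$ and initial values $p^{(\nu)},\tau_{(\nu)}$. Lemma 2.3 gives $\sum_{\mu\ge\nu}\tau_{(\mu)}\le C\tau_{(\nu)}$, and (A.1) gives $a_\nu\ge-C\tau_{(\nu)}$. Let $M_\nu$ be the maximum of $\|p^{(\nu)}\|$ and a fixed positive bound for $\|F\|$. By (8), $M_{\nu+1}\le(1+C\tau_{(\nu)})M_\nu$, so $\{p^{(\nu)}\}$ is bounded. We may therefore replace negative weights by zero without affecting (8).

For the moment, define $Z$ as the set of all $j$ with $\liminf p_j^{(\nu)}=0$, and $I$ as its complement. By Lemma 2.2 (b), there is $\eta>0$ such that $p_j^{(\nu)}\le\eta$ implies

$$p_j^{(\nu+1)}\le(1-a_\nu/2)\,p_j^{(\nu)}+C\tau_{(\nu)}.$$

If $j\in Z$, then $p_j^{(\nu)}+C\sum_{\mu\ge\nu}\tau_{(\mu)}\le\eta$ for some $\nu$, and the inequality applies from then on. For $\delta:=\tau+\sum_{j\in Z}p_j$ we conclude that

$$\delta_{(\nu)}\to0,\qquad\sum_\nu a_\nu\delta_{(\nu)}<\infty,\qquad\delta_{(\mu)}\le C\delta_{(\nu)}\quad(\mu\ge\nu). \tag{9}$$

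If $\sum a_\nu<\infty$, then $\{p^{(\nu)}\}$ converges by (8). So suppose that $\sum a_\nu=\infty$, as is the case under (A.2). Since $g\in V^\perp$, we have $\sum_ip_ig_i(1-p_ig_i)=g^T(p-F)=O(\tau)$. The terms with $i\in Z$ are $O(\delta)$, and therefore

$$\sum_{i\in I}(p_ig_i-1)=-\sum_{i\in I}(1-p_ig_i)^2+O(\delta).$$

By (8) and concavity of the logarithm, the bounded sequence $L_\nu:=\sum_{i\in I}\log p_i^{(\nu)}$ satisfies

$$L_{\nu+1}\le L_\nu-a_\nu\sum_{i\in I}\big(1-p_i^{(\nu)}g_i^{(\nu)}\big)^2+C\big(a_\nu\delta_{(\nu)}+\tau_{(\nu)}\big).$$

The last term is summable. Hence $L_\nu$ converges, and along a subsequence $p^{(\nu)}\to u^*\in S$ and $g^{(\nu)}\to g^*\in V^\perp$ with $g_i^*=1/u_i^*$ for $i\in I$. Thus

$$\sum_{i\in I}d_i/u_i^*=0\qquad\text{for all }d\in V_I:=\{d\in V\mid d_Z=0\}. \tag{10}$$

By strict concavity, $u^*$ is the unique maximizer of $\sum_{i\in I}\log u_i$ on the face. Every accumulation point of $\{p^{(\nu)}\}$ lies in this face and has the value $\lim L_\nu$. So $p^{(\nu)}\to u^*$.

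In both cases, Lemma 2.2 (a) shows that $w^k$ converges to a solution, and the two definitions of $Z$ agree. □

From now on we assume (A.1)–(A.3). We write $p^k$, $F^k$ and $\delta_k$ for the values at $(w^k,\tau_k)$. The set $I$ is nonempty: otherwise the solution $(0,0)$ would satisfy (6) for $\theta=0$, and the algorithm would stop in its first iteration.

The next lemma shows that $\delta_k$ measures the whole error. The reason is that $u^*$ is repelling within its face.

**Lemma 3.2** *We have $p^k-u^*=O(\delta_k)$ and $F^k-u^*=O(\delta_k)$. Consequently,*

$$\delta_k/C\le\|w^k-w^*\|+\tau_k\le C\delta_k.$$

**Proof.** Define the linear projector $\Pi$ onto $V_I$ by $\sum_{i\in I}(y-\Pi y)_id_i/(u_i^*)^2=0$ for all $d\in V_I$. On $V$, the map $y\mapsto y-\Pi y$ vanishes whenever $y_Z=0$. Hence $\|y-\Pi y\|\le C\|y_Z\|$ for $y\in V$.

At a late move, put $e:=p-u^*$ and $y:=F(p)-u^*\in V$. Lemma 2.2 gives $e-\Pi e=O(\delta)$ and $y-\Pi y=O(\|e\|^2)$. For $i\in I$ we have $u_i^*/p_i^2=1/u_i^*-2e_i/(u_i^*)^2+O(e_i^2)$. Together with (10), this yields, for $d\in V_I$,

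$$0=g^Td=\sum_{i\in I}\frac{(y_i+u_i^*)d_i}{p_i^2}=\sum_{i\in I}\frac{(\Pi y-2\Pi e)_i\,d_i}{p_i^2}+O(\|e\|^2\|d\|).$$

Taking $d=\Pi y-2\Pi e$, we obtain

$$F(p)=u^*+2\Pi e+O(\|e\|^2). \tag{11}$$

By (8), the move changes $\Pi e$ into $(1+a)\Pi e+O(a\|e\|^2+\tau)$. Since $e\to0$ and $\|e\|\le\|\Pi e\|+C\delta$, it follows for large $\nu$ that

$$\|\Pi e^{(\nu+1)}\|\ge(1+a_\nu/2)\|\Pi e^{(\nu)}\|-C\delta_{(\nu)}.$$

By (A.2), one of any two consecutive late moves has weight at least $t_*/2$. Therefore

$$\|\Pi e^{(\nu)}\|\le(1+t_*/4)^{-1}\|\Pi e^{(\nu+2)}\|+C\delta_{(\nu)}.$$

Iterating this and using (9) gives $\Pi e^{(\nu)}=O(\delta_{(\nu)})$. The claims follow from (11) and Lemma 2.2 (a). □

We next describe the two possible outcomes of the predictor step.

**Lemma 3.3** *The following hold for all large $k$.*

*(a) If iteration $k$ is unsuccessful, then $F_j^k\le-\tau_k/C$ for some $j\in Z$.*

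*(b) If it is successful, then $\tau_k^2/C\le\tau_{k+1}\le C\delta_k^2$, and $p_j^{k+1}\le C\big((F_j^k)_++\tau_{k+1}\big)$ for all $j\in Z$.*

**Proof.** The predictor point satisfies $u^+=F^k+O(\tau_k^2)$ and $v^+=O(\tau_k^2)$. Hence

$$R:=\|\phi(u^+,v^+,0)\|\le C\big(\tau_k^2+\|F_-^k\|\big)\le C\delta_k^2,$$

where we used that $F_i^k>0$ for $i\in I$. Fix $i\in I$ and $\beta'\in(2\sqrt{n-1},\beta)$. Since $u_i^+-v_i^+\to u_i^*>0$, we can apply the second bound in (3) to component $i$ and the first bound to all others. This gives

$$\|\phi(u^+,v^+,\tau')\|\le R+\beta'\tau'\qquad\text{for all }\tau'\le\tau_k.$$

Thus (4) can fail at $\tau'\le\tau_k$ only if $\tau'<R/(\beta-\beta')$. In an unsuccessful iteration we get $\tau_k\le CR$, which proves (a).

In a successful iteration, (4) fails at $\rho\hat\tau_k$, so $\hat\tau_k\le CR$. On the other hand, $v_i^+=-\tau_k^2u_i^+/(p_i^k)^2\le-\tau_k^2/C$ by (6), and so $\beta\hat\tau_k\ge-2v_i^+\ge\tau_k^2/C$. Lemma 2.2 (a) at $(\hat w^k,\hat\tau_k)$ now gives

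$$\hat p_j\le u_j^++C\hat\tau_k\le(F_j^k)_++C\hat\tau_k.$$

Finally, $p_j^{k+1}\le C\hat p_j$ by (8) and Lemma 2.2, and $(1-\hat\sigma_{\max})\hat\tau_k\le\tau_{k+1}\le\hat\tau_k$. □

The components in $Z$ may tend to zero at very different speeds, and the signs of the $F_j^k$ may keep changing. So one success does not exclude later failures. The following lemma shows that, when a failure is followed by a sign change, the new value of $F_j$ is unusually small.

**Lemma 3.4** *Let $k$ be large, let iteration $k-1$ be unsuccessful, and let $j\in Z$ satisfy $F_j^{k-1}\le0$. Then*

$$F_j^k\le C\big((p_j^k)^2\delta_k+p_j^k\tau_k\big).$$

**Proof.** Write $\bar p:=p^{k-1}$, $\bar g:=g(\bar p)$ and $p:=p^k$. Let $\kappa:=1-a$, where $a$ is the weight of the move between them. Then $2(1-\hat\sigma_{\max})\le\kappa\le1$, and

$$p_l=\kappa\bar p_l+O(\bar p_l^2+\tau_k)\qquad(l\in Z).$$

Since $p_l,\bar p_l\ge\tau_k/C$, the ratios $p_l/\bar p_l$ and $\delta_k/\delta_{k-1}$ are bounded above and away from zero. Put

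$$y:=u^*+\kappa^2(F^{k-1}-u^*)-P^2\bar g.$$

The sum of the first two terms lies in $\mathcal A$, and $P^2\bar g$ lies in the range of $Q_p$. Hence $F^k=P^2\bar g+Q_py$.

For $l\in I$, Lemma 3.2 gives $y_l=O(\delta_k)$. For $l\in Z$, we have $y_l=(\kappa^2\bar p_l^2-p_l^2)\bar g_l=O(p_l^3+p_l\tau_k)$. By (7), it follows that $|(Q_py)_j|\le C(p_j^2\delta_k+p_j\tau_k)$. Since $\bar g_j\le0$, the proof is complete. □

We can now prove the main result of this section.

**Theorem 3.5** *Let (1) be solvable, and let an infinite run of Algorithm 2.1 satisfy (A.1)–(A.3). Then only finitely many iterations are unsuccessful, and*

$$\|w^{k+1}-w^*\|+\tau_{k+1}\le C\big(\|w^k-w^*\|+\tau_k\big)^2.$$

*Moreover, $\log\tau_{k+1}/\log\tau_k\to2$.*

**Proof.** For $t\in(0,1]$ and $\sigma\in(3/4,1)$ we have

$$(1-t\sigma)-\big(1-t(2\sigma-1)\big)^2\ge t(4\sigma-3)(1-\sigma)>0.$$

By compactness, there are $\bar\alpha\in(1/2,1)$ and $\varepsilon>0$ with $1-t(2\sigma-1)+2\varepsilon\le(1-t\sigma)^{\bar\alpha}$ on $[t_*,1]\times[\bar\sigma,\hat\sigma_{\max}]$. By (8), late unsuccessful iterations therefore satisfy

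$$p_j^{k+1}\le\big((\tau_{k+1}/\tau_k)^{\bar\alpha}-\varepsilon\big)p_j^k+C\tau_k\qquad(j\in Z), \tag{12}$$

and the factor in front of $p_j^k$ is positive. By Lemma 3.3 (b), we can fix $M\ge1$ such that late successful iterations satisfy

$$\tau_k^2\le M\tau_{k+1},\qquad p_j^{k+1}\le\tfrac M2\big((p_j^k)^2+\tau_{k+1}\big)\qquad(j\in Z). \tag{13}$$

We claim that, for all $k$ beyond some $k_0$ and all $\alpha\in[0,\bar\alpha]$, the inequality

$$Mp_j^k\le(\tau_k/M)^\alpha \tag{14}$$

passes from $k$ to $k+1$. Indeed, (12) and (13) bound $Mp_j^{k+1}$ by

$$(\tau_{k+1}/M)^\alpha-\varepsilon(\tau_k/M)^\alpha+CM\tau_k\qquad\text{and}\qquad\tfrac12(\tau_{k+1}/M)^\alpha+\tfrac12M^2\tau_{k+1},$$

respectively. Since $\bar\alpha<1$, both are at most $(\tau_{k+1}/M)^\alpha$ for large $k$, uniformly in $\alpha$.

Enlarge $k_0$ so that $\tau_{k_0}<1$ and $Mp_j^{k_0}<1$ for all $j\in Z$. Let $\alpha_j^k$ be the largest $\alpha\in[0,\bar\alpha]$ satisfying (14). These exponents are positive and nondecreasing for $k\ge k_0$. In particular, $\delta_k\le C\tau_k^\chi$ for some $\chi\in(0,1/2]$.

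There are infinitely many successful iterations. Otherwise (12) would give $p_j^k=O(\tau_k^{\bar\alpha})$ for all $j\in Z$, by induction. Then $F_j^k=o(\tau_k)$, contrary to Lemma 3.3 (a).

Suppose that there are also infinitely many unsuccessful iterations. Then there are $j\in Z$ and infinitely many $k$ such that iteration $k-1$ is unsuccessful, $F_j^{k-1}\le-\tau_{k-1}/C$, and iteration $k$ is successful. For these $k$ we have $p_j^{k-1}\ge\sqrt{\tau_{k-1}}/C$. Hence the exponents of $j$ never exceed $1/2$. With $\alpha:=\alpha_j^k$, Lemma 3.4 and (13) give

$$F_j^k\le C\big(\tau_k^{2\alpha+\chi}+\tau_k^{1+\alpha}\big)\le C\tau_k^{2\alpha+\chi}\le C\tau_{k+1}^{\alpha+\chi/2}.$$

Lemma 3.3 (b) then shows that $\alpha_j^{k+1}\ge\min\{\bar\alpha,\ \alpha_j^k+\chi/4\}$ if $k$ is large. A nondecreasing sequence bounded by $1/2$ cannot do this infinitely often.

Thus all late iterations are successful, and Lemma 3.3 (b) gives $\delta_{k+1}\le C\delta_k^2$. By Lemma 3.2, this is the asserted inequality. Finally, $2^{-k}\log(M/\tau_k)$ is eventually nonincreasing by (13). It stays away from zero because $\tau_k\le\delta_k$ and $\delta_k\to0$ quadratically. So it has a positive limit, which proves the last claim. □

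For example, take $\hat\sigma_k=0.6$ if the predictor step of iteration $k$ succeeds and $\hat\sigma_k=0.8$ if it fails. This rule satisfies (A.1) and (A.2) for every $\psi$.

## 4 Counterexamples

We use two problems with $c=0$. In each, the equation $Ax=b$ defines a line with parameter $\xi$:

$$\text{(E.1)}\quad x(\xi)=(1+\xi,\xi,\dots,\xi)\in\mathbb R^n,\ n\ge2,\qquad\qquad\text{(E.2)}\quad x(\xi)=(\xi,\ \xi+0.01,\ 1-\xi).$$

Write $x_i=d_i(\xi-\omega_i)$ with $d_i=\pm1$. Then $(u,v)=(x,s)$, the dual equation is $d^Ts=0$, and all solutions have $s=0$. Problem (E.2) is strictly feasible: take $\xi=1/2$ and $s=(1,1,2)$. By (6), the Newton point is given by

$$\xi^+=\Xi_\theta(p):=\frac{\sum_i(\omega_i+2\theta d_ip_i)p_i^{-2}}{\sum_ip_i^{-2}},\qquad s_i^+=\frac{\tau^2(2\theta p_i-x_i^+)}{p_i^2}. \tag{15}$$

Put $\pi_i:=x_i^{-2}/\sum_lx_l^{-2}$ and $f(\xi):=\sum_i\pi_i\omega_i$. Then $\Xi_\theta(x(\xi))=2\theta\xi+(1-2\theta)f(\xi)$. For (E.1) and (E.2), respectively,

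$$f(\xi)=-\frac{\xi^2}{\xi^2+(n-1)(1+\xi)^2},\qquad f(\xi)=\frac{\xi^2(1.1\xi-0.09)(0.9\xi+0.11)}{x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2}. \tag{16}$$

For (E.2), the function $f$ changes sign at $\xi_*:=9/110$, and

$$-\xi/4\le f\le0.035\ \text{ on }(0,\tfrac15],\qquad f'\le1\ \text{ on }(0,\xi_*],\qquad f'>0\ \text{ on }[\xi_*,\tfrac15]. \tag{17}$$

The bounds on $f=\pi_3-0.01\pi_2$ follow from $\pi_2\le\xi^2/x_2^2$ and $\pi_3\le x_2^2/(2x_3^2)$. For the derivative, use $f'=2\sum_i\pi_i(f-\omega_i)/(\xi-\omega_i)$. On $[\xi_*,1/5]$, all three summands are nonnegative and two are positive. On $(0,\xi_*]$, they are at most $0$, $4/27$ and $1/100$.

**Lemma 4.1** *There is $C_0$ with the following property. Let $(w,\tau)\in\mathcal N(\beta)$ with $\tau\le1$ and $\xi\ge C_0\tau$, and let $\xi\le1/5$ in the case of (E.2). Then:*

*(a) $\xi^+=2\theta\xi+(1-2\theta)f(\xi)+O(\tau)$.*

*(b) A corrector step with $\xi^+\ge\theta\xi$ has stepsize one.*

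*(c) The predictor step fails if $f(\xi)\le-C_0\tau$.*

**Proof.** We have $\xi=\min_ix_i$ and $p_i=x_i(1+O(\tau/\xi))$. The weights $\pi_i$ with $\omega_i\ne0$ are $O(\xi)$. Hence $\Xi_0(p)=f(\xi)+O(\tau)$, and Lemma 2.2 (c) gives (a).

In (b), all components of $x^+$ are at least $\theta\xi$; for (E.2), note that $\xi^+\le1/2$ by (a) and (17). Since $|x_i^+|\le Cp_i$, formula (15) gives $s^+=O(\tau^2/\xi)$. By (3), $\|\phi(x^+,s^+,\theta\tau)\|\le C\tau^2/\xi\le\beta\theta\tau$ if $C_0$ is large.

In (c), part (a) and (3) give $\|\phi(x^+,s^+,\tau)\|\ge-2\xi^+>\beta\tau$ if $C_0$ is large. □

Our first negative result gives runs in which the predictor never succeeds.

**Proposition 4.2** *Let $\{\hat\sigma_k\}$ be a prescribed sequence, and consider one of the following cases:*

*(a) problem (E.1) with $\hat\sigma_{\max}\le3/4$;*

*(b) problem (E.2) with $1/2\le\hat\sigma_{\min}\le\hat\sigma_{\max}\le3/4$ and $\psi'$ Lipschitz near zero;*

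*(c) problem (E.1) with $\hat\sigma_{\min}>3/4$ and $\beta\le2\sqrt{n-1}$.*

*For every small $\tau_0$ there is a nonempty open set $U\subseteq\mathcal F$ of admissible starting points such that, for almost every $w^0\in U$, the run is infinite and has no successful iteration. In particular, $\tau_k\ge(1-\hat\sigma_{\max})^k\tau_0$. If $\limsup\hat\sigma_k<1/2$ in case (a), then $\|x^k\|\to\infty$.*

**Proof.** Fix a small $\bar\xi\le0.05$, and define $U$ by $\bar\xi/2<\xi<\bar\xi$ and $\|s\|<\tau_0^2/2$. On $U$ we have $x_is_i\le\tau_0^2$ and $\phi=O(\tau_0^2/\bar\xi)$, so these points are admissible for small $\tau_0$. We first ignore (S.1).

Consider (a) and (b). For all $\xi>0$ in (a), and for $0<\xi\le0.06$ in (b), we have

$$\min\{1,\xi^2\}/C\le-f(\xi)\le\min\{\xi/4,\ C\xi^2\}.$$

Assume inductively that $\xi_k$ is in this range and that $\sqrt{\tau_k}/\xi_k\le\varepsilon$, for a small fixed $\varepsilon$. By Lemma 4.1, the predictor point has a negative component and is rejected. Since $\theta_k\ge1/4$, the corrector satisfies

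$$\xi^+\ge2\theta_k\big(\xi_k+f(\xi_k)-C\tau_k\big)\ge2\theta_k\big(\xi_k-\min\{\xi_k/3,\ C\xi_k^2\}\big)\ge\tfrac43\theta_k\xi_k.$$

So the step is full. Using $2\theta_k\ge\sqrt{\theta_k}$, we get

$$\frac{\sqrt{\tau_{k+1}}}{\xi_{k+1}}\le\frac{\sqrt{\tau_k}}{\xi_k}+C\sqrt{\tau_k}.$$

In (b), we also have $2\theta_k-1\le C\tau_k$, and hence $\xi_{k+1}\le\xi_k+C\tau_k$. Since $\sum_k\sqrt{\tau_k}\le C\sqrt{\tau_0}$, the induction closes for small $\tau_0$. If $\limsup\hat\sigma_k<1/2$, then eventually $\xi_{k+1}\ge(2\theta_k-o(1))\xi_k$, so $\xi_k\to\infty$.

In (c), we have $\theta_k\le1/4$ for small $\tau_0$. Assume inductively that $\tau_k/\varepsilon\le\xi_k\le\bar\xi$. The predictor point has $\xi^+=\Xi_0(p)<0$, and $x_i^++s_i^+=\xi^+(1-\tau_k^2/p_i^2)<0$ for $i\ge2$. So $n-1$ components of $\phi(x^+,s^+,\tau_k)$ are less than $-2\tau_k$, and (4) fails. For the corrector, Lemma 4.1 (a) gives $\frac43\theta_k\xi_k\le\xi^+\le\xi_k$ if $\bar\xi$ and $\varepsilon$ are small. The step is full, and the induction continues.

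It remains to exclude a stop in (S.1). In all three cases, the bounds on $\xi^+$ show that every corrector step satisfies $x^+>\theta p$. Differentiating (6) with $\tau$ fixed gives

$$\mathrm dx_i^++D_{ii}\,\mathrm ds_i^+=2\,\frac{x_i^+-\theta p_i}{r_i}\,\mathrm dz_i.$$

Since $z=x-s$ is a coordinate system on $\mathcal F$, each map $w^0\mapsto w^k$ is a local diffeomorphism on $U$. The solution set has measure zero in $\mathcal F$, and so do its countably many preimages. □

Under strict feasibility the iterates are bounded [5, Proposition 3.2]. We now show that they can still fail to converge.

**Theorem 4.3** *Apply Algorithm 2.1 to (E.2) with any $\beta$, $\rho$ and $\psi$, using either a constant $\hat\sigma_k<1/2$ or the adaptive rule. Let $\tau_0$ be small, and fix $s^0$ with $d^Ts^0=0$ and $0<\|s^0\|\le\tau_0^2/2$. Then, for all $\xi_0\in[0.01,0.08]$ outside a set of measure $O(\tau_0^{1/4})$, the run is infinite and*

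$$\liminf\xi_k\le0.08<9/110\le\limsup\xi_k.$$

**Proof.** The starting points are admissible, as before. Call iteration $k$ *critical* if $|\xi_k-\xi_*|\le\tau_k^{1/4}$. We show by induction that $\tau_k^{1/4}\le\xi_k\le1/5$ up to the first critical iteration. So let iteration $k$ be noncritical.

If $\xi_k<\xi_*$, then $f(\xi_k)\le-\sqrt{\tau_k}/C$ by (16), and the predictor fails. If $\xi_k>\xi_*$, the predictor point satisfies

$$\tau_k^{1/4}/C\le\xi^+\le0.035+C\tau_k,\qquad s^+=O(\tau_k^2),\qquad s_3^+\le-\tau_k^2/C.$$

By (3), the test (4) holds for $C\tau_k^2\le\tau'\le\tau_k$. So the iteration is successful, and $\tau_k^2/C\le\hat\tau_k\le C\tau_k^2$.

In both cases $\hat\tau_k^{1/4}\le\hat\xi_k\le\xi_*$. Provided that $\theta_k\ge1/2$, Lemma 4.1 and (17) give a full corrector step with

$$2\theta_k\hat\xi_k-C\hat\tau_k\le\xi_{k+1}\le\tfrac94\hat\xi_k+C\hat\tau_k. \tag{18}$$

Since $\theta_k\le\bar\theta:=1-\gamma\hat\sigma_{\min}$, it follows that $\tau_{k+1}^{1/4}\le\xi_{k+1}\le1/5$. After a success, it also follows that $\xi_{k+1}<0.08$. Thus iteration $0$ is unsuccessful, and no two successes are consecutive. The adaptive rule therefore yields $0.5$ after each success and $0.4$ after each failure. So $\theta_k\ge1/2$ persists, and the induction is complete.

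None of these Newton points solves (2). By (15), a solution would satisfy $x^+=2\theta p$. This is impossible for $\theta=0$. For $\theta\ge1/2$ it gives $x^+\ge p\ge x$, and hence $x^+=p=x$, because $d$ has entries of both signs. Then $s_i=\tau^2/x_i$, which contradicts $d^Ts=0$ for $\xi\le1/5$.

Suppose that no iteration is critical. By (18), $\xi_k$ grows geometrically during a string of failures, from its second iteration on. So every such string ends. Hence there are infinitely many successes, each with $\xi_k>\xi_*$ and $\xi_{k+1}<0.08$, as claimed.

It remains to estimate the set of $\xi_0$ that lead to a critical iteration. Consider two runs that have the same history $(\ell_0,\dots,\ell_{k-1})$ and are first critical at $k$. Before iteration $k$, they use the same values of $\tau$ and $\theta$. At each move, the segment joining their points satisfies $\xi\ge\tau^{1/4}$ and $s=O(\tau)$. On this segment, $p=x+O(\tau)$ and $\partial p_i/\partial z_i=1+O(\tau)$. Multiplying the numerator and denominator of $\Xi_\theta$ by $p_1^2$ shows that its first and second derivatives are bounded there. By (15), the derivative of $s^+$ is $O(\tau^{5/4})$, and

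$$\partial\xi^+/\partial\xi=2\theta+(1-2\theta)f'(\xi)+O(\tau),\qquad\partial\xi^+/\partial s=O(1).$$

Let $\Delta$ denote differences between the two runs, and suppose that $\|\Delta s\|\le\sqrt\tau\,|\Delta\xi|$. This is true initially. By (17), there is a constant $C_1$ such that

$$|\Delta\xi^+|\ge|\Delta\xi|/C_1\ \text{ for a predictor move},\qquad|\Delta\xi^+|\ge(1-C\sqrt\tau)|\Delta\xi|\ \text{ for a corrector move}.$$

In both cases $\|\Delta s^+\|\le C\tau^{5/4}|\Delta\xi^+|$. The new smoothing parameter is at least $\tau^2/C$, so the supposition holds again after the move.

If the history contains $N$ successes, we obtain $|\Delta\xi_k|\ge\frac12C_1^{-N}|\Delta\xi_0|$ for small $\tau_0$. Since $|\Delta\xi_k|\le2\tau_k^{1/4}$, the corresponding values of $\xi_0$ lie in an interval of length $4C_1^N\tau_k^{1/4}$.

Now $\tau_k\le\tau_0\bar\theta^k\rho^{\ell_0+\dots+\ell_{k-1}}$, and each nonzero $\ell_i$ satisfies $\rho^{\ell_i}\le C\tau_0$. Summing over all histories bounds the exceptional measure by

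$$4\tau_0^{1/4}\sum_{k\ge0}\bar\theta^{k/4}\Big(1+C_1\sum_{\ell:\ \rho^\ell\le C\tau_0}\rho^{\ell/4}\Big)^k.$$

The inner sum is $O(\tau_0^{1/4})$, so the whole expression is $O(\tau_0^{1/4})$. □

By Fubini's theorem, the nonconvergent runs start from a set of positive measure in $\mathcal F$.

**Proof of Theorem 1.1.** Sufficiency follows from Theorems 3.1 and 3.5. Necessity, and the last assertion of (b), follow from cases (a) and (c) of Proposition 4.2. □

Theorem 4.3 and Proposition 4.2 (b) show that both thresholds for $\sigma$ are already forced by the strictly feasible problem (E.2).

## 5 Concluding Remarks

Without uniqueness of the solution, the update of the smoothing parameter decides whether convergence of the iterates, and a quadratic rate, can be guaranteed. For constant centering parameters, the thresholds are the same for all functions $\psi$ with a Lipschitz derivative near zero. Above them, solvability is the only assumption needed on the problem. On (E.1), for instance, every infinite run satisfying (A.1)–(A.3) converges quadratically to $x=(1,0,\dots,0)$, $s=0$. This point is not strictly complementary and lies in an unbounded solution set.

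Our results are asymptotic and assume exact arithmetic, and the constant in Theorem 3.5 depends on the run. The experiments in [5] found larger centering parameters to be faster but less stable. Whether it pays in practice to raise the parameter after a failed predictor step remains to be tested.

## References

[1] J.F. Bonnans and C.C. Gonzaga: *Convergence of interior point algorithms for the monotone linear complementarity problem.* Mathematics of Operations Research 21, 1996, pp. 1–25.

[2] H. Bruin, R. Fokkink, G. Gu and C. Roos: *On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization.* arXiv:1409.6108, 2014.

[3] J.V. Burke and S. Xu: *A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem.* Mathematical Programming 87, 2000, pp. 113–130.

[4] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang: *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming.* arXiv:2604.04376, 2026.

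[5] S. Engelke and C. Kanzow: *Predictor-corrector smoothing methods for linear programs with a more flexible update of the smoothing parameter.* Computational Optimization and Applications 23, 2002, pp. 299–320. Statement numbers refer to Preprint 162, University of Hamburg, 2001.

[6] A.J. Goldman and A.W. Tucker: *Theory of linear programming.* In: H.W. Kuhn and A.W. Tucker (eds.): *Linear Inequalities and Related Systems.* Princeton University Press, 1956, pp. 53–97.

[7] I.F. Gorodnitsky and B.D. Rao: *Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm.* IEEE Transactions on Signal Processing 45, 1997, pp. 600–616.

[8] L.A. Hall and R.J. Vanderbei: *Two-thirds is sharp for affine scaling.* Operations Research Letters 13, 1993, pp. 197–201.

[9] A.J. Hoffman: *On approximate solutions of systems of linear inequalities.* Journal of Research of the National Bureau of Standards 49, 1952, pp. 263–265.

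[10] Z.-H. Huang, L. Qi and D. Sun: *Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP.* Mathematical Programming 99, 2004, pp. 423–441.

[11] G.W. Stewart: *On scaled projections and pseudoinverses.* Linear Algebra and its Applications 112, 1989, pp. 189–193.

[12] M.J. Todd: *A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm.* Operations Research 38, 1990, pp. 1006–1018.

[13] P. Tseng: *Error bounds and superlinear convergence analysis of some Newton-type methods in optimization.* In: G. Di Pillo and F. Giannessi (eds.): *Nonlinear Optimization and Related Topics.* Kluwer Academic Publishers, 2000.

[14] T. Tsuchiya and M. Muramatsu: *Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems.* SIAM Journal on Optimization 5, 1995, pp. 525–551.

[15] Y. Ye, O. Güler, R.A. Tapia and Y. Zhang: *A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming.* Mathematical Programming 59, 1993, pp. 151–162.
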